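# A quadratic barrier for data-dependent compression of random features

Claude

*Autonomous unpublished manuscript*

## Abstract

A large pool of random features can often be replaced by a small weighted subset with nearly the same kernel matrix. Existing guarantees compare this subset with the full pool. We compare it with the best subset, and ask how much of the available compression an efficient algorithm can find. Suppose that $J_\star$ weighted features reproduce the kernel matrix exactly. Linear programming then finds about $J_\star^2/2$ features that do so, and random subsampling of $J$ features attains relative squared error $J_\star/(J_\star+J)$. We show that these two methods are essentially optimal. Finding a lossless compression with $J_\star^{2-\epsilon}$ features is NP-hard, even for Fourier features of a stationary kernel. Moreover, unless NP has randomized quasi-polynomial-time algorithms, no efficient method improves on the subsampling error by a factor $1-\epsilon$ at any budget up to $J_\star^{2-\epsilon}$. Our proofs use lossless expanders and mutually unbiased bases to hide an orthogonal basis in the pool.

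## 1 Introduction

Random feature maps replace a kernel by a finite inner product, and the cost of the downstream learning problem grows with the number of features [Rahimi and Recht, 2007]. Agrawal, Campbell, Huggins and Broderick [2019] proposed to draw many features and then use the data to keep a sparse, nonnegatively weighted subset. They regard the resulting optimization problem as intractable and attack it greedily. In their experiments, the selected features are much more accurate than the same number of random ones.

These results leave open how close an efficient method can come to the best subset. In particular, *if a pool contains a small lossless compression, how many features must an efficient algorithm keep?*

The question has more structure than general sparse approximation, because each feature contributes a positive semidefinite matrix of rank one. If $J_\star$ features suffice, then the kernel matrix has rank at most $J_\star$, and the whole problem lives in dimension at most $J_\star(J_\star+1)/2$. So a quadratic number of features can always be found, however large the pool and the data set are. One might hope that further use of this structure would lower the exponent.

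We prove that it cannot, unless P = NP. We also determine the worst-case error that efficient algorithms can reach below the quadratic threshold. Under a standard complexity assumption, it is the error of random subsampling, including the leading constant.

## 2 Preliminaries and related work

Let $Z_+\in\mathbb R^{N\times J_+}$ hold the values of $J_+$ features on $N$ datapoints, and let $z_j$ be its $j$th column. For a stationary kernel with spectral measure $\mu$, a random Fourier feature is a multiple of $\cos(\omega^Tx+b)$, with $\omega\sim\mu$ and $b$ uniform on $[0,2\pi]$. Write $K_+=Z_+Z_+^T$ and $K(w)=\sum_jw_jz_jz_j^T$. After normalization, the compression problem of Agrawal et al. is
$$
e(J):=\min_{w\ge0,\ \|w\|_0\le J}\frac{\|K_+-K(w)\|_F^2}{\|K_+\|_F^2}.
$$
We call this objective the *error* of $w$, and we put $J_\star:=\min\{J:e(J)=0\}$. Our baselines are classical: norm-squared sampling [Drineas et al., 2006] and Carathéodory's theorem.

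**Proposition 2.1.** *In polynomial time one can find*

*(a) random weights with at most $J$ nonzero entries and expected error at most $J_\star/(J_\star+J)$;*

*(b) weights with at most $J_\star(J_\star+1)/2$ nonzero entries and error zero.*

*Proof.* Put $\rho=(\operatorname{tr}K_+)^2/\|K_+\|_F^2$, so that $\rho\le\operatorname{rank}K_+\le J_\star$. For (a), sample $J$ columns with probabilities proportional to $\|z_j\|^2$, and multiply the unbiased estimate of $K_+$ by $s=J/(J+\rho)$. The expected error is at most $(1-s)^2+s^2\rho/J=\rho/(\rho+J)$. For (b), all columns lie in the range of $K_+$. Hence the matrices $z_jz_j^T$ span at most $J_\star(J_\star+1)/2$ dimensions, and any basic feasible solution of $K(w)=K_+$, $w\ge0$, will do. ∎

**Algorithms and lower bounds.** The greedy methods of Agrawal et al. come from Campbell and Broderick [2018, 2019]. They converge geometrically, at a rate that depends on the geometry of the instance. Batson et al. [2012] give reweightings with small spectral error. Avron et al. [2017] prove lower bounds for classical random Fourier features, but not for optimized subsets.

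**Hardness of sparse approximation.** Sparse approximation with arbitrary vectors and signed weights is NP-hard [Natarajan, 1995]. The closest earlier results are those of Amaldi and Kann [1998] and Foster et al. [2015]. Under the assumption we use for Theorem 3.3, they rule out approximating the sparsity within $2^{\log^{1-\delta}J_+}$. Foster et al. obtain a polynomial factor from a form of the projection games conjecture. Bhaskara et al. [2015] study nonnegative systems with $\ell_1$ error, and Lin et al. [2026] study the role of the condition number. Over finite fields, polynomial-factor hardness of the nearest codeword problem was proved recently; see the account of Gao [2026]. To our knowledge, no earlier work determines the approximation exponent, or the attainable Frobenius error, for sums of rank-one matrices.

**Borrowed ideas.** Our embedding is a matrix analogue of the partition systems of Feige [1998]. The use of expanding graphs to create polynomial gaps goes back to Umans [1999]. Lemma B.1 adapts the hash trees of Kilian [1992] to locally consistent distributions, in the spirit of no-signaling proofs [Kalai et al., 2014]. Lemma B.2 is a relative of no-signaling parallel repetition [Holenstein, 2009]. Lemma B.3 follows the restricted isometry arguments of Adamczak et al. [2011] and Bourgain et al. [2011].

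## 3 Hiding a lossless compression

A hard pool of rank $N$ must impose nearly $N^2$ independent linear constraints on the weights, since otherwise linear programming compresses it further. Yet $N$ of its features must be able to satisfy all these constraints at once. We first describe pools of this kind and then state our results.

### 3.1 Derivation of the reduction

**Definition 3.1.** A *labeling system* has $n$ *sites* and $r$ *directions*. Each direction partitions the sites into *blocks* of size $\Delta$, and $n,r,\Delta$ are powers of two. Each site $v$ has its own nonempty set $L_v$ of *labels*, and a label $\ell$ shows a *symbol* $\pi_t(\ell)$ in each direction $t$.

The system is *satisfiable* if one label can be chosen at each site so that, for every $t$, the labels in each block of direction $t$ show the same symbol in that direction. It is *balanced* if all sites have equally many labels and, at every site and in every direction, all symbols of the alphabet occur equally often.

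A *cell* is a triple $c=(t,B,s)$ consisting of a direction, one of its blocks, and a symbol. Each label belongs to one cell in each direction. Given weights $x\ge0$ on the labels, put
$$
y_{c,v}=\frac1r\sum_{\ell\in L_v:\ \pi_t(\ell)=s}x_\ell\qquad(v\in B).
$$
Writing $|\cdot|$ for total mass, we have $|y|=|x|$. We measure how far sparse fractional labelings must be from consistent by
$$
\operatorname{gap}_T:=\inf_{x,\beta}\frac{\sum_{c,v}|y_{c,v}-\beta_c/\Delta|}{|x|+|\beta|}
=1-\sup_{x,\beta}\frac{2\sum_{c,v}\min(y_{c,v},\beta_c/\Delta)}{|x|+|\beta|}.\tag{1}
$$
Here $\beta\ge0$ is supported on at most $T$ cells, and $(x,\beta)\ne0$. We will turn satisfiable formulas into satisfiable systems, and unsatisfiable formulas into systems with a noticeable gap. It is essential that the gap persist for $T$ far larger than the number of sites and almost as large as the alphabet.

Suppose the alphabet has size $Q\ge\Delta$, and let $q$ be the power of four in $[2Q,8Q)$. Kerdock codes give $q/2$ orthonormal bases of $\mathbb R^q$, constructible in polynomial time, whose vectors have entries $\pm q^{-1/2}$ [Calderbank et al., 1997]. These bases are *mutually unbiased*: vectors from different bases have inner product $\pm q^{-1/2}$. Assign a different basis to each symbol.

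Take one copy of $\mathbb R^q$ for each pair $(t,B)$, for a total dimension $N=rnq/\Delta$. For a cell $c=(t,B,s)$, place basis $s$ in copy $(t,B)$ and divide its vectors equally among the sites of $B$. Call them $b_{c,v,i}$, where $v\in B$ and $i\le q/\Delta$. For $\ell\in L_v$ define
$$
\Pi_\ell=\sum_{\text{cells }c\text{ of }\ell}\ \sum_i b_{c,v,i}b_{c,v,i}^T .
$$
This is a projector of rank $M:=N/n=rq/\Delta$. *Our pool consists of an orthonormal basis of the range of $\Pi_\ell$ for every label $\ell$.*

The projectors of a satisfying labeling sum to $I$, which gives $N$ orthonormal features. If the system is balanced, the average of all the $\Pi_\ell$ is $I/n$, so $K_+$ is a multiple of $I$. We may then rescale the weights and take $I$ as the target.

Finally, unbiasedness makes the matrices $bb^T-I_q/q$ from different bases orthogonal. Therefore any $A=\sum a_{c,v,i}b_{c,v,i}b_{c,v,i}^T$ satisfies
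$$
\|A-I\|_F^2\ \ge\ \frac{(\operatorname{tr}A-N)^2}{N}+\sum_{c,v,i}(a_{c,v,i}-\bar a_c)^2,\tag{2}
$$
where $\bar a_c$ is the mean of the $q$ coefficients of cell $c$. Thus errors made in different cells cannot cancel.

### 3.2 Theoretical results

Our first result shows that the exponent two in Proposition 2.1(b) is optimal. The proof is in Appendix A.

**Theorem 3.2.** *Fix $\epsilon\in(0,1)$. Given $Z_+\in\{\pm1\}^{N\times J_+}$ with $J_+\le N^4$ and $K_+=J_+I$, it is NP-hard to distinguish between*

- *(Yes) $J_\star=N$, and*
- *(No) $e(J)\ge N^{-\epsilon}\dfrac{N}{N+J}$ for every $J\le N^{2-\epsilon}$.*

In the Yes case, the pool contains a Hadamard matrix. Our second result removes the factor $N^{-\epsilon}$, at the price of a slower reduction and real-valued features. The proof is in Appendix B.

**Theorem 3.3.** *Fix $\epsilon\in(0,1)$. There is a randomized quasi-polynomial-time reduction from 3SAT to rational matrices $Z_+$, with unit columns and $K_+$ a multiple of $I$, such that:*

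- *if the formula is satisfiable, then $J_\star=N$;*
- *if it is not, then with probability $1-o(1)$,*
$$
e(J)\ge(1-\epsilon)\frac{N}{N+J}\qquad\text{for every }J\le N^{2-\epsilon}.
$$

The error of any proposed weights is easy to compute, so an algorithm that beat these bounds on Yes instances would decide 3SAT. Table 1 summarizes the consequences.

**Table 1.** Worst-case guarantees of efficient compression algorithms.

| Goal | Attainable | Not attainable | Assumption |
|---|---|---|---|
| Number of features for error zero | $J_\star(J_\star+1)/2$ | $J_\star^{2-\epsilon}$ | $\mathrm P\ne\mathrm{NP}$ |
| Error with $J\le J_\star^{2-\epsilon}$ features | $\frac{J_\star}{J_\star+J}$ | below $(1-\epsilon)\frac{J_\star}{J_\star+J}$ | $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}})$ |

Repeating every datapoint the same number of times leaves $e(J)$ unchanged. So the table also applies when there are far more datapoints than features. Nor does the pool have to be chosen adversarially.

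**Corollary 3.4.** *Each instance of Theorem 3.2 yields a stationary kernel and $N$ datapoints with the following property. Draw $N^5$ independent random Fourier features, and take the exact kernel matrix as the target. With probability $1-o(1)$, the optimal error at every budget $J$ equals $e(J)$.*

*Proof.* Use the coordinate vectors of $\mathbb R^N$ as data. Let $\mu$ be the law of $\pm\frac\pi2(\mathbf 1-z_j)$, with $j$ and the sign uniform. The kernel matrix is $Z_+Z_+^T/J_+=I$, and a feature with index $j$ and phase $b$ takes the values $z_j\cos b$. With probability at least $1-N^4e^{-N}$, every $j$ is drawn with $\cos b\ne0$. ∎

The kernel in Corollary 3.4 depends on the instance. For the Gaussian kernel, both theorems apply if the data may be chosen after the pool. Indeed, in input dimension at least $J_+$ the frequencies are almost surely linearly independent, so the values $\cos(\omega_j^Tx+b_j)$ can be prescribed freely in $[-1,1]$.

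Theorem 3.3 also limits spectral sparsification. On our instances, $(1-\alpha)K_+\preceq K(w)\preceq(1+\alpha)K_+$ forces the error to be at most $\alpha^2$. So efficient algorithms need $\min\{((1-\epsilon)/\alpha^2-1)N,\ N^{2-\epsilon}\}$ terms, even when $N$ terms give equality. For $N^{-1/2+\epsilon}\le\alpha\le1/2$, this matches the $O(N/\alpha^2)$ bound of Batson et al. up to a constant.

## 4 Conclusion

We have determined how much of an exact feature compression can be found efficiently in the worst case. Random subsampling is optimal until the budget is nearly quadratic in $J_\star$, and at a quadratic budget the error drops to zero. Gains from greedy compression must therefore come from properties of the data other than the existence of a good subset.

Our lower bounds use nonnegativity of the weights, as the compression problem requires. They do not cover signed weights, or the Gaussian kernel with data fixed before the pool is drawn. It also remains open whether the sharp constant of Theorem 3.3 follows from $\mathrm P\ne\mathrm{NP}$ alone.

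## A Proof of Theorem 3.2

We begin with three lemmas that are used for both theorems.

Let $\mathbb F$ be a field of prime order $P$, and let $15\le m\le a\le P$. Identify $\mathbb F^a$ with the polynomials of degree less than $a$, and put
$$
h_k(f)=(f(k),f'(k),\dots,f^{(m-1)}(k))\in\mathbb F^m\qquad(k\in\mathbb F).
$$
Shorter inputs are padded with zeros. Each $h_k$ is linear. It is a bijection in the $m$ lowest coefficients of $f$ when the other coefficients are fixed.

Kalev and Ta-Shma [2022] prove that, for every $F\subseteq\mathbb F^a$, the number of distinct pairs $(k,h_k(f))$ with $k\in\mathbb F$ and $f\in F$ is at least
$$
\Big(P-\tfrac{a(m+1)}2(P|F|)^{1/(m+1)}\Big)|F|.
$$
Let $g$ be the largest power of two below $P$, and call $0,\dots,g-1$ the *seeds*. Put $Q=P^m$. Let $\delta\in[1/g,1/2]$ be a power of two, and let $T\ge1$ be an integer with
$$
3T\le Q\Big(\frac{\delta}{a(m+1)}\Big)^{m+1}.\tag{3}
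$$

**Lemma A.1.** *Let $|F|\le3T$. Each pair $(k,s)$, with $k$ a seed, can be given at most one* owner *$f\in F$ with $h_k(f)=s$, in such a way that every $f\in F$ owns at least $(1-\delta)g$ pairs.*

*Proof.* For $F'\subseteq F$, the cited bound and (3) give $\sum_k(|F'|-|h_k(F')|)\le\delta P|F'|/2\le\delta g|F'|$. So $F'$ produces at least $(1-\delta)g|F'|$ pairs on the seeds. Apply Hall's theorem to $(1-\delta)g$ copies of each element of $F$. ∎

The next lemma shrinks the alphabet to size $Q$ and balances the system.

**Lemma A.2.** *A system with symbols in $\mathbb F^{a-m}$ can be converted into a balanced system with alphabet $\mathbb F^m$, the same sites and block size, and $rg$ directions. Satisfiability is preserved, $\operatorname{gap}_T$ decreases by at most $4\delta$, and the largest label set grows by a factor $Q$.*

*Proof.* Duplicate labels so that all sites have equally many. Then form an intermediate system with labels $(\ell,z)$, where $z\in\mathbb F^m$, and symbols $f=(z,\pi_t(\ell))\in\mathbb F^a$. Its gap is no smaller, because the numerator and denominator in (1) both split as sums over $z$.

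Now replace direction $t$ by directions $(t,k)$, one for each seed, with the same blocks and with symbols $h_k(f)$. Bijectivity in $z$ gives balance. Taking $z=0$ preserves satisfiability.

To bound the new gap, fix $x$ and $\beta$. For each $(t,B)$, let $C$ be the set of pairs $(k,s)$ for which $\beta$ is positive on the cell $((t,k),B,s)$. Let $F$ be the set of $f$ with $(k,h_k(f))\in C$ for at least $2\delta g$ seeds. Then $|F|\le|C|$. Otherwise, Lemma A.1 applied to $|C|+1$ elements of $F$ would make each of them the owner of a pair in $C$.

Choose owners for $F$, and let $\tilde\beta_{(t,B,f)}$ be the total $\beta$-mass of the pairs that $f$ owns. Then $\tilde\beta$ has at most $T$ nonzero entries, and $|\tilde\beta|\le|\beta|$.

Let $\tilde y$ denote the masses in the intermediate system. A symbol $f$ sends a fraction $1/g$ of its mass to each pair $(k,h_k(f))$. Whether or not $f\in F$, at most $2\delta g$ of these pairs lie in $C$ without being owned by $f$. Hence
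$$
\sum\min(y,\beta/\Delta)\le\sum\min(\tilde y,\tilde\beta/\Delta)+2\delta|x|.
$$
The second expression in (1) finishes the proof. ∎

In a *cube system*, the sites are the bit strings of a fixed length, and the blocks of direction $t$ are the edges that flip bit $t$. We make $r$ a power of two by adding directions with a constant symbol.

**Lemma A.3.** *Suppose a cube system has $\operatorname{gap}_T<\eta/(3r)$, where $\eta\le1$. Then there are a random label $\ell$, with site $v$, and a set $\mathcal C$ of at most $T$ cells, such that:*

*(a) For each $t$, the cell of $\ell$ in direction $t$ lies outside $\mathcal C$ with probability at most $\eta$.*

*(b) The sum of $|\mathbb P(v=u,\pi_t(\ell)=s)-\mathbb P(v=u',\pi_t(\ell)=s)|$ over all cells $(t,\{u,u'\},s)$ is at most $\eta$.*

*(c) If some bits share a symbol map $\pi$, then resampling these bits of $v$ uniformly, while keeping $\pi(\ell)$, changes the law of $(v,\pi(\ell))$ by at most $\eta$ in total variation.*

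*Proof.* Choose $x,\beta$ whose ratio in (1) is below $\eta/(3r)$. Then $|\beta|\le2|x|$. After scaling to $|x|=1$, we have $\sum|ry_{c,v}-r\beta_c/2|\le\eta$. Draw $\ell$ from $x$, and let $\mathcal C$ be the support of $\beta$. The numbers $ry_{c,v}$ are the probabilities in (b), so (a) and (b) follow.

The part of the sum in (b) from direction $t$ is the total variation change caused by flipping bit $t$. The triangle inequality bounds the effect of any set of flips, and averaging gives (c). ∎

We now encode a 3CNF formula. After padding, it has $d$ variables and $d$ clauses, where $d$ is a large power of two. Assume $d\le a$ and $d\le g$. For a seed $k$, let $C_k$ be clause number $k\bmod d$.

For a partial assignment $X\in\{0,1\}^i$, let the *state* $\sigma_k(X)$ consist of $h_k(X)$ and a flag recording whether $X$ already satisfies $C_k$. By linearity, there are update maps $U_{i,k}$ with $\sigma_k(Xb)=U_{i,k}(\sigma_k(X),b)$ for all $X\in\{0,1\}^{i-1}$.

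The sites are the triples $(i,k,k')$, where $i\in[d]$ is the *level* and $k,k'$ are seeds. We write $i$ in a Gray code, so that consecutive levels are adjacent in the cube. A label is a triple $(\sigma,\sigma',b)$ of two *input* states and a bit. Its *output* states are $U_{i,k}(\sigma,b)$ and $U_{i,k'}(\sigma',b)$. At level $1$ both inputs must be zero. At level $d$ the first output must have its flag set. The symbols are as follows.

- Across a bit of $k$, the label shows $(\sigma',b)$.
- Across a bit of $k'$, it shows $(\sigma,b)$.
- Across an edge between levels $i$ and $i+1$, the label at level $i$ shows its outputs and the label at level $i+1$ shows its inputs.
- All other symbols are constant.

**Lemma A.4.** *If the formula is satisfiable, so is this system. If it is not, and $\delta\le1/(4d^2)$, then $\operatorname{gap}_T\ge1/(48rd^2)$.*

*Proof.* The states and bits of a satisfying assignment give a satisfying labeling. Suppose now that the formula is unsatisfiable and the gap is smaller than claimed. Apply Lemma A.3 with $\eta=1/(16d^2)$.

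We construct decoders $\operatorname{dec}_{i,k}$ from states to $\{0,1\}^i$, starting with the empty string at $i=0$. For a label at $(i,k,k')$, put
$$
X=\operatorname{dec}_{i-1,k}(\sigma)\,b,\qquad X'=\operatorname{dec}_{i-1,k'}(\sigma')\,b .
$$
The label's cell across the first bit of $k$ determines $X'$, and its cell across the first bit of $k'$ determines $X$. Let $F_i$ be the set of strings determined in this way by the level-$i$ cells of $\mathcal C$. Then $|F_i|\le T$. Choose owners for $F_i$. If $\sigma$ has hash part $s$, let $\operatorname{dec}_{i,k}(\sigma)$ be the owner of $(k,s)$, or $0^i$ if there is none.

Call a label *safe* if $X'$ owns $(k,h_k(X'))$ and $X$ owns $(k',h_{k'}(X))$. By (a), $\mathbb P(X'\notin F_i)\le\eta$. Resampling $k$ as in (c) does not change $X'$. So the probability that $X'$ lies in $F_i$ but does not own its pair is at most $\delta+\eta$. By symmetry,
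$$
\mathbb P(\text{unsafe})\le2\delta+4\eta .
$$

Call a pair of states *$i$-faithful* at $(k,k')$ if it equals $(\sigma_k(Y),\sigma_{k'}(Y))$ for some $Y\in\{0,1\}^i$ and both states decode to $Y$. If the inputs of a level-$i$ label are $(i-1)$-faithful, then $X=X'$ and the outputs are $(\sigma_k(X),\sigma_{k'}(X))$. If the label is also safe, these outputs are $i$-faithful.

Let $p_i$ be the probability of being at level $i$ with unfaithful inputs, and define $p_i^+$ likewise for outputs. Then $p_1=0$ and $p_i^+\le p_i+\mathbb P(\text{level }i,\text{ unsafe})$. By (b), $\sum_{i<d}|p_{i+1}-p_i^+|\le\eta$. Therefore
$$
p_d\le2\delta+5\eta .
$$

At level $d$, faithful inputs imply that $X'$ satisfies $C_k$. By (b), level $d$ has probability at least $1/d-\eta$. Every assignment violates some clause, so resampling $k$ gives
$$
p_d\ge\tfrac1d\big(\tfrac1d-\eta\big)-\eta\ge d^{-2}-2\eta .
$$
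Thus $d^{-2}\le2\delta+7\eta\le\frac{15}{16}d^{-2}$, a contradiction. ∎

It remains to choose the bases in Section 3.1 so that the features are sign vectors.

**Lemma A.5.** *Consider a balanced system with $\operatorname{gap}_T\ge\kappa$. After a rotation of $\mathbb R^N$, its pool can be chosen to have entries $\pm N^{-1/2}$ and to satisfy*
$$
e(J)\ge\frac{\kappa^2}{16r}\cdot\frac N{N+J}\qquad\text{for all }J\le\frac{Tq}{2r}.
$$

*Proof.* Let $H$ be a Hadamard matrix of order $r$. For $\ell\in L_v$ with cells $c_1,\dots,c_r$, use the basis
$$
z_{\ell,i,j}=r^{-1/2}\sum_tH_{jt}\,b_{c_t,v,i}.
$$
For each $t$, mix the $n/\Delta$ copies of $\mathbb R^q$ by a normalized Hadamard matrix. Each feature meets exactly one of these copies, so all its entries become $\pm N^{-1/2}$. The rotation preserves errors, and we analyze the pool before it is applied.

Let $w\ge0$ have at most $J$ nonzero entries. Put $W=|w|$ and $x_\ell=\sum_{i,j}w_{\ell,i,j}$. The block-diagonal part of $K(w)$ has the form in (2). It has at most $rJ$ nonzero coefficients, and $\sum_ia_{c,v,i}=y_{c,v}$.

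Call a cell *heavy* if more than $q/2$ of its coefficients are nonzero. There are at most $2rJ/q\le T$ heavy cells. Put $\beta_c=q\bar a_c$ on heavy cells and $\beta_c=0$ elsewhere, and let $\xi_{c,v,i}=a_{c,v,i}-\beta_c/q$. This vector has at most $2rJ$ nonzero entries, and (1) gives $\|\xi\|_1\ge\kappa W$.

On a cell that is not heavy, Cauchy–Schwarz gives $\sum a^2\le2\sum(a-\bar a_c)^2$. So (2) yields
$$
\|K(w)-I\|_F^2\ge\frac{(W-N)^2}N+\frac{\|\xi\|_2^2}2\ge\frac{(W-N)^2}N+\frac{\kappa^2W^2}{4rJ}.
$$
Use the first term if $W\le N/2$ and the second otherwise, and divide by $N$. ∎

*Proof of Theorem 3.2.* Fix an integer $m\ge21/\epsilon$. Take a prime $P\in(d^m,2d^m)$, and set $a=d$, $\delta=d^{-4}$ and $T=P^{m-7}$. For large $d$, condition (3) holds and the symbols of Lemma A.4 fit in $\mathbb F^{a-m}$.

Lemmas A.4 and A.2 give a balanced system with $n\le P^3$, $r\le P^2$, and at most $8Q^3$ labels per site. If the formula is unsatisfiable, its gap is at least $\kappa=d^{-4}$. Build the pool of Lemma A.5 and multiply it by $\sqrt N$. The construction takes polynomial time, and
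$$
P^m\le N\le P^{m+6},\qquad J_+\le8Q^3N\le N^4.
$$
A satisfiable formula gives $J_\star=N$ by Section 3.1. For an unsatisfiable one, apply Lemma A.5 with
$$
\frac{Tq}{2r}\ge P^{2m-9}\ge N^{2-\epsilon},\qquad\frac{\kappa^2}{16r}\ge P^{-3}\ge N^{-\epsilon}.\qquad∎
$$

## B Proof of Theorem 3.3

Lemma A.5 loses a factor $\kappa^2$ from the gap and a factor of order $r$ from the choice of bases. We remove the first loss by parallel repetition and the second by choosing the bases at random. To keep repetition affordable, we need an initial gap that is inverse polylogarithmic.

By the PCP theorem [Arora et al., 1998], there is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. After repeating clauses and halving $\gamma$, we may assume that there are $2^D$ clauses and at most $2^D$ variables.

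Place the variables at the leaves of a binary tree of height $D$. Nodes take values in $\mathbb F^m$, and a leaf is read as true when its value is nonzero. Assume $a\ge2m$. The sites of our cube system are the tuples $(j,k_1,\dots,k_D)$ of a clause and $D$ seeds.

A label assigns values to the nodes on the paths from the variables of clause $j$ to the root, and to their children. The leaves must satisfy clause $j$. Each path node at height $i\ge1$ must equal $h_{k_i}$ of its pair of children. Across a bit of $j$, the label shows the root value. Across a bit of $k_i$, it shows the child pairs of its at most three path nodes at height $i$.

**Lemma B.1.** *A satisfiable formula gives a satisfiable system. In the other case, if $\delta\le\gamma/(6D)$, then $\operatorname{gap}_T\ge\gamma/(24rD)$.*

*Proof.* Given a satisfying assignment, compute the whole tree for each seed sequence. The root does not depend on $j$, and values below height $i$ do not depend on $k_i$. This gives a satisfying labeling.

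In the other case, suppose the gap is smaller than claimed, and apply Lemma A.3 with $\eta=\gamma/(8D)$. Let $F$ be the set of child pairs appearing in cells of $\mathcal C$. Then $|F|\le3T$, so we may choose owners for $F$. A root value and a seed sequence now determine an assignment. Working downwards, give each node of height $i$ and value $s$ the children that own $(k_i,s)$, or zeros if there is no owner.

Fix $i$. By (a), and by (c) applied to $k_i$, all the label's child pairs at height $i$ own their hash values, except with probability $3\delta+2\eta$. If this holds for every $i$, the decoded assignment agrees with the label and so satisfies clause $j$.

On the other hand, (c) applied to $j$ shows that the decoded assignment violates clause $j$ with probability at least $\gamma-\eta$. Hence $\gamma\le3D\delta+(2D+1)\eta\le7\gamma/8$, a contradiction. ∎

The *$R$-fold product* of a system has $R$-tuples as its sites, directions, labels and symbols. Its blocks are products of blocks. Products preserve satisfiability.

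**Lemma B.2.** *If $\operatorname{gap}_T\ge\kappa$, then the $R$-fold product has $\operatorname{gap}_T\ge1-2e^{-\kappa^2R/2}$.*

*Proof.* Take $x,\beta$ for the product with $|x|+|\beta|=1$. Put $\theta=\sum\min(y_{c,v},\beta_c/\Delta^R)$, and assume $\theta>0$. A pair $(\ell,t)$ determines a cell $c$ and a site $v$. Give it probability
$$
\frac{x_\ell}{\theta r^R}\cdot\frac{\min(y_{c,v},\beta_c/\Delta^R)}{y_{c,v}},
$$
read as zero when $x_\ell=0$. Then $\mathbb P(\ell,t)\le x_\ell/(\theta r^R)$ and $\mathbb P(c,v)\le\beta_c/(\theta\Delta^R)$. Since $|x|,|\beta|\le1$, nonnegativity of relative entropy gives
$$
H(t\mid\ell)\ge R\ln r-\ln\tfrac1\theta,\qquad H(v\mid c)\ge R\ln\Delta-\ln\tfrac1\theta .
$$
By subadditivity of conditional entropy, some coordinate $i$ has
$$
[\ln r-H(t_i\mid\ell_i)]+[\ln\Delta-H(v_i\mid c_i)]\le\tfrac2R\ln\tfrac1\theta .
$$

Let $x'$ and $\beta'$ be the laws of $\ell_i$ and $c_i$. The latter is supported on at most $T$ cells. The two brackets are relative entropies. By Pinsker's inequality, they bound the $\ell_1$ distances from the law of $(c_i,v_i)$ to $y(x')$ and to $\beta'/\Delta$, respectively. Adding these distances and using (1), we get
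$$
2\kappa\le2\sqrt{(2/R)\ln(1/\theta)}.
$$
So $\theta\le e^{-\kappa^2R/2}$. ∎

For each label, we now choose an independent, uniformly random orthonormal basis $z_{\ell,1},\dots,z_{\ell,M}$ of the range of $\Pi_\ell$. For weights $w$, put
$$
A_{\ell,i}=z_{\ell,i}z_{\ell,i}^T-\frac{\Pi_\ell}M,\qquad x_\ell=\sum_iw_{\ell,i},\qquad
V_\ell=\Big\|\sum_iw_{\ell,i}A_{\ell,i}\Big\|_F^2=\sum_iw_{\ell,i}^2-\frac{x_\ell^2}M .
$$

**Lemma B.3.** *Suppose $M=N^{1-o(1)}$ and $\ln J_+=N^{o(1)}$. Let $\mathcal U$ be a fixed space of symmetric matrices of dimension $d_{\mathcal U}\le N^{1+o(1)}$. With probability $1-o(1)$, all $U\in\mathcal U$ and all $w$ with $\|w\|_0\le N^{2-\epsilon}$ satisfy*
$$
\Big\|U+\sum w_{\ell,i}A_{\ell,i}\Big\|_F^2\ge(1-o(1))\Big(\|U\|_F^2+\sum_\ell V_\ell\Big).
$$

*Proof.* Group the matrices $A_{\ell,i}$ by label. Add one further group, called $*$, consisting of an orthonormal basis of $\mathcal U$. Let $J'=J_++d_{\mathcal U}$ be the total number of matrices, and write $A(u)=\sum_\alpha u_\alpha A_\alpha$.

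Put $s_0=2N^{2-\epsilon}+d_{\mathcal U}$. Let $\theta$ be the supremum, over $s_0$-sparse unit vectors $u$, of $|\sum u_\alpha u_{\alpha'}\langle A_\alpha,A_{\alpha'}\rangle|$, where the sum runs over pairs from different groups. Then $\|A(u)\|_F^2\le(1+\theta)\|u\|^2$ for every $s_0$-sparse $u$. We show that $\theta=o(1)$.

*Step 1: an exponential moment.* Let $G$ be an $M\times k$ standard Gaussian matrix with $k\le M$, and let $\Pi$ project onto its range. Rotation invariance gives $\mathbb E[GG^T\mid\Pi]=M\Pi$. Let $Y_0$ be symmetric and traceless, with eigenvalues $\lambda_j$ and $\|Y_0\|_F\le1/4$. By Jensen's inequality,
$$
\mathbb Ee^{M\operatorname{tr}(\Pi Y_0)}\le\mathbb Ee^{\operatorname{tr}(GG^TY_0)}=\prod_j(1-2\lambda_j)^{-k/2}\le e^{2k\|Y_0\|_F^2}\le e^{k/8}.
$$
Now let $S$ be a set of $s$ indices outside $*$, and let $Y\ne0$ be a fixed symmetric matrix. In each group, apply this bound to the traceless part of the compression of $\pm Y/(4\|Y\|_F)$ to the range of $\Pi_\ell$. By independence,
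$$
\mathbb E\exp\Big(\pm\frac{M\langle A(1_S),Y\rangle}{4\|Y\|_F}\Big)\le e^{s/8}.
$$

*Step 2: indicator vectors.* Let $S'$ be a set of $s'$ indices that shares no group with $S$. Condition on $Y=A(1_{S'})$, and apply Markov's inequality with failure probability $2(J')^{-2(s+s')}$. By a union bound, with probability $1-o(1)$ all such pairs satisfy
$$
|\langle A(1_S),A(1_{S'})\rangle|\le\Lambda(s+s')\|A(1_{S'})\|_F,\qquad\Lambda:=\frac{9\ln J'}M .\tag{4}
$$

Let $s,s'\le s_0$. If $s\ge s'$, the right side of (4) is at most $2\Lambda\sqrt{s_0(1+\theta)}\sqrt{ss'}$. When both sets avoid $*$, we can always order them this way.

If $S'$ lies inside $*$ and $s<s'$, then (4) gives the bound $2\Lambda(s')^{3/2}$. Summing (4) over singletons gives the bound $2\Lambda ss'$. The geometric mean of these two bounds is at most $2\Lambda d_{\mathcal U}^{3/4}\sqrt{ss'}$.

In general, split off the part of a set that lies in $*$. Any two sets of size at most $s_0$ that share no group then satisfy
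$$
|\langle A(1_S),A(1_{S'})\rangle|\le\theta_0\sqrt{ss'},\qquad\theta_0:=4\Lambda\Big(\sqrt{s_0(1+\theta)}+d_{\mathcal U}^{3/4}\Big).
$$

*Step 3: general vectors.* Write $u=\int_0^\infty(1_{\{u>\tau\}}-1_{\{u<-\tau\}})\,d\tau$. For $s_0$-sparse $u$, sorting the entries and applying Cauchy–Schwarz gives
$$
\int_0^\infty\sqrt{\#\{|u|>\tau\}}\,d\tau\le\sqrt{1+\ln s_0}\,\|u\|.
$$
Hence $|\langle A(u),A(u')\rangle|\le4\theta_0(1+\ln s_0)\|u\|\|u'\|$ for $s_0$-sparse vectors that share no group.

Split the groups into two classes by fair coins. The sum defining $\theta$ is four times the expected inner product of the two resulting parts of $A(u)$. So $\theta\le8\theta_0(1+\ln s_0)$. Since $\Lambda\sqrt{s_0}\le N^{-\epsilon/2+o(1)}$ and $\Lambda d_{\mathcal U}^{3/4}\le N^{-1/4+o(1)}$, this forces $\theta=o(1)$.

*Step 4: centering.* In each group where $w$ has more than $M/2$ nonzero entries, subtract the group mean. This leaves $\sum w_{\ell,i}A_{\ell,i}$ unchanged, because $\sum_iA_{\ell,i}=0$. The new vector has at most $2N^{2-\epsilon}$ nonzero entries and squared norm at most $2\sum V_\ell$. Append the coordinates of $U$. The definition of $\theta$ now gives the claim, with factor $1-2\theta$. ∎

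*Proof of Theorem 3.3.* Take a prime $P\in(2^D,2^{D+1})$, and set
$$
R=D^7,\qquad m=D^{10},\qquad a=7mR.
$$
Let $\delta$ be a power of two of order $D^{-2}$. Let $T$ be the largest integer allowed by (3), so that $T=Q^{1-o(1)}$.

The system of Lemma B.1 has $O(D^2)$ directions, and its gap is $\Omega(D^{-3})$ in the No case. Apply Lemma B.2 and then Lemma A.2. The result is balanced. It is satisfiable in the Yes case and has $\operatorname{gap}_T=1-o(1)$ in the No case.

In this final system, $n,r,\Delta\le2^{O(D^9)}$, while $Q\ge2^{D^{11}}$. Therefore
$$
M,T=N^{1-o(1)},\qquad r=N^{o(1)},\qquad\ln J_+=D^{O(1)}.
$$
Choose the random bases above. Section 3.1 settles the Yes case and shows that $K_+$ is a multiple of $I$.

For the No case, fix a small $\eta>0$, and take $D$ large enough that $\operatorname{gap}_T\ge1-\eta^2$. Let $w\ge0$ have at most $J\le N^{2-\epsilon}$ nonzero entries, and put $W=|w|$. Then
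$$
K(w)-I=U+\sum w_{\ell,i}A_{\ell,i},\qquad U:=\sum_\ell\frac{x_\ell}M\Pi_\ell-I .
$$
The matrix $U$ lies in the span of the matrices $\sum_ib_{c,v,i}b_{c,v,i}^T$. This span has dimension at most $rnQ=N^{1+o(1)}$. Apply Lemma B.3, and then (2) with $a_{c,v,i}=ry_{c,v}/M$. Writing $\bar y_c$ for the mean of $y_{c,v}$ over the block, we obtain
$$
\frac{\|K(w)-I\|_F^2}{1-\eta}\ge\frac{(W-N)^2}N+\frac rM\sum_{c,v}(y_{c,v}-\bar y_c)^2+\sum_\ell V_\ell .\tag{5}
$$

Let $J_\ell$ be the number of features used from label $\ell$, and ignore labels with $J_\ell=0$. Then $V_\ell\ge x_\ell^2(1/J_\ell-1/M)$. Call $\ell$ *full* if $J_\ell>\eta M$. The full labels belong to at most $rJ/(\eta M)\le T$ cells. Put $\beta_c=\Delta\bar y_c/\eta$ on these cells and $\beta_c=0$ elsewhere, so that $|\beta|\le W/\eta$.

For a full label $\ell\in L_v$, let $\phi_\ell$ be the fraction of its cells in which $y_{c,v}>\bar y_c/\eta$. For other labels, put $\phi_\ell=1$. By (1),
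$$
\sum_\ell(1-\phi_\ell)x_\ell\le\sum_{c,v}\min(y_{c,v},\beta_c/\Delta)\le\frac{\eta^2}2\Big(W+\frac W\eta\Big)\le\eta W .
$$

If $y_{c,v}>\bar y_c/\eta$, then $(y_{c,v}-\bar y_c)^2\ge(1-\eta)^2y_{c,v}^2$. By nonnegativity, $y_{c,v}^2$ is at least the sum of $(x_\ell/r)^2$ over the labels that contribute to it. So the middle term of (5) is at least $(1-\eta)^2\sum_{\ell\text{ full}}\phi_\ell x_\ell^2/M$.

A label that is not full has $V_\ell\ge(1-\eta)x_\ell^2/J_\ell$. Combining these bounds label by label, the last two terms of (5) are at least
$$
(1-\eta)^2\sum_\ell\frac{\phi_\ell x_\ell^2}{J_\ell}\ \ge\ (1-\eta)^2\frac{(\sum_\ell\phi_\ell x_\ell)^2}{\sum_\ell J_\ell}\ \ge\ (1-\eta)^4\frac{W^2}J .
$$
The minimum of $(W-N)^2/N+W^2/J$ over $W$ is $N^2/(N+J)$. Hence $e(J)\ge(1-\eta)^5N/(N+J)$. Take $\eta=\epsilon/10$.

It remains to make the pool rational. The vectors $b_{c,v,i}$ are rational, since $q$ is a power of four. Sample each random orthogonal matrix as a product of Householder reflections and signs [Stewart, 1980], and round the reflection vectors to $\operatorname{poly}(N)$ bits. The resulting matrices are rational and exactly orthogonal, so the Yes case and $K_+$ are unaffected.

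With probability $1-o(1)$, every column is within $N^{-3}$ of its ideal counterpart. For $W\le2N$, this moves $K(w)$ by at most $4N^{-2}$ in Frobenius norm, which the slack in $\eta$ absorbs. For $W>2N$, the trace alone shows that the error is at least $1$. The reduction runs in time $2^{D^{O(1)}}$. ∎
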